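# Locally optimal estimation and confidence intervals for the derivative of a density in the GARCH-type model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Wei (J. Inequal. Appl. 2019:106) bounded the worst-case risk for the derivative of the density $f$ of $\sigma^2$ in the model $S=\sigma^2U_1\cdots U_\nu$. We determine the difficulty of the pointwise problem at an individual density. Suppose that $f'$ lies strictly inside a known Hölder–Zygmund ball of order $s>0$, and that $P(\sigma^2>x)$ is bounded below. Then the least expected length of an honest confidence interval for $f'(x)$ is given, up to constants, by a Christoffel function of degree $\lfloor(\nu-1)/2\rfloor$. One interval attains this length at all such densities, with no logarithmic loss. In a gap of the support the length is of order $n^{-s/(2s+4)}$ for every $\nu$.

**Keywords:** GARCH-type model; Derivative; Confidence interval; Nonnegativity; Christoffel function

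## 1 Introduction

We work with the GARCH-type model
$$S=\sigma^2Z,\qquad Z=U_1\cdots U_\nu .$$
Here $\nu\ge1$ is a known integer, the $U_i$ are uniform on $[0,1]$, and $\sigma^2,U_1,\dots,U_\nu$ are independent. The density $f$ of $\sigma^2$ is unknown and supported in $[0,1]$. The data are i.i.d. copies $S_1,\dots,S_n$ of $S$, and the target is $f'(x)$ at a point $x\in(0,1)$.

In 2013, Chesneau [7] estimated $f$ by wavelets under $L^2$-risk, and Abbaszadeh et al. [1] treated derivatives under $L^p$-risk for $\nu=1$. In 2017, Prakasa Rao [16] estimated $f'$ for general $\nu$. Cao and Wei [6] passed to $L^p$-risk and proved a lower bound. Optimal pointwise rates for $f$ were obtained by Wu et al. [19], and for more general multiplicative errors by Belomestny and Goldenshluger [3]. These rates describe the worst case over a smoothness class. When $f'$ has Hölder smoothness $s$, the corresponding rate for $f'$ is $n^{-s/(2s+2\nu+3)}$.

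The lower bound in [6] perturbs a density that is bounded below on an interval. The perturbation changes sign, and this floor keeps the perturbed density nonnegative. Near a rarely visited volatility level, or between two volatility regimes, there is no floor. Yet the variance of the usual estimators is not small there, because $Z$ carries observations down from higher levels. This raises a question: *how hard is it to learn $f'(x)$ at a given density, when no floor is assumed?*

We use the benchmark of Cai, Low and Xia [5]. Fix $\alpha\in(0,\frac12)$. A random interval $I$ is *honest* over a class $\mathcal F$ if $P_f\{f'(x)\in I\}\ge1-\alpha$ for all $f\in\mathcal F$. Put
$$\mathcal L_n(f,x)=\inf\{E_f|I|:\ I\text{ is honest over }\mathcal F\}.$$

We find the exact order of $\mathcal L_n(f,x)$ when $\mathcal F$ is a Hölder–Zygmund ball. The result is uniform over the densities in a smaller ball that give a fixed positive mass to $(x,1]$. A single interval attains this order, and its centre is locally minimax in the two-point sense of Cai and Low [4]. Along zeros of increasing order, the rate moves continuously from $n^{-s/(2s+2\nu+3)}$ to $n^{-s/(2s+4)}$.

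The closest earlier work is that of Patschkowski and Rohde [15], who obtained faster rates in low-density regions from direct observations. Their gain comes from a small variance and is governed by the value $f(x)$. Here the gain comes from the constraint $f\ge0$, and $f(x)$ does not determine it. That nonnegativity helps in inverse problems is known for sparse and discrete signals [10, 14], and instance-dependent rates for discrete signals appear in [12]. The Christoffel function classically measures the largest atom compatible with given moments [2]. Our lower bound also uses Low's testing argument [13] and an inequality known in volume sampling [8]. We know of no earlier description of $\mathcal L_n(f,x)$ near the zeros of a smooth density in a deconvolution model.

Section 2 introduces the function class and the estimators. Section 3 states the results, Sect. 4 collects the lemmas, and Sect. 5 contains the proofs.

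## 2 Besov ball and estimators

### 2.1 Besov ball

For $s>0$, the Hölder–Zygmund space $B^s_{\infty,\infty}(\mathbb R)$ has the norm
$$\|F\|_{B^s}=\|F\|_\infty+\sup_{\eta>0}\eta^{-s}\|\Delta_\eta^NF\|_\infty,\qquad N=\lfloor s\rfloor+1,$$
where $\Delta^N_\eta$ is the difference of order $N$. Our class is
$$\mathcal F(M)=\{f\in C^1(\mathbb R):\ f\text{ is a density},\ \operatorname{supp}f\subseteq[0,1],\ \|f'\|_{B^s}\le M\}.$$
Its members satisfy $f\le M$. Honesty always refers to $\mathcal F(M)$.

We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ for $A\lesssim B\lesssim A$. Constants may depend on $\nu,s,M$, a positive lower bound for $x$, the fixed auxiliary functions, and the fixed parameters of each statement. They do not depend on $n$ or, except in Corollary 3.4, on $f$.

We use logarithmic coordinates centred at $x$:
$$g(t)=f(xe^{-t}),\qquad f'(x)=-g'(0)/x,\qquad T=1+\ln(1/x).$$
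Smooth changes of variable preserve Hölder–Zygmund regularity on compact intervals [18]. By Whitney's theorem [9], for every interval $Q\subseteq[-T,T]$ there is therefore a polynomial $R$ of degree at most $s$ with
$$\sup_Q|g'-R|\lesssim|Q|^s. \tag{1}$$
Markov's inequality, applied to a primitive of $R$, then gives
$$\sup_Q|g'|\lesssim|Q|^{-1}\sup_Qg+|Q|^s. \tag{2}$$

### 2.2 The local rate

Let $k=\lfloor(\nu-1)/2\rfloor$, so that $\nu\in\{2k+1,2k+2\}$. Let $\Pi_k$ be the space of real polynomials of degree at most $k$. We often use, after rescaling, that all norms on $\Pi_k$ are equivalent.

The Christoffel function at $0$ of a finite, compactly supported measure $\mu$ is
$$\lambda(\mu)=\inf\Big\{\int R^2\,d\mu:\ R\in\Pi_k,\ R(0)=1\Big\}.$$
If the matrix $\mathsf M=(\int t^{i+j}d\mu)_{0\le i,j\le k}$ is invertible, the infimum is attained and equals $1/(\mathsf M^{-1})_{00}$. We write $\lambda_\ell(F)$ when $d\mu=F1_{[-\ell,\ell]}\,dt$.

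Put $\varepsilon_\ell=n^{-1/2}\ell^{1/2-\nu}$. This is the stochastic error in estimating a local mass at scale $\ell$ (Lemma 4.1). Define
$$\Lambda_n(f,x)=\inf_{0<\ell\le1}\lambda_\ell\big(g+\varepsilon_\ell/\ell\big). \tag{3}$$
With $h=n^{-1/(2s+2\nu+3)}$ and $H=h^{s+2}=\varepsilon_h$, the local rate is
$$r_n(f,x)=\min\{\Lambda_n(f,x),H\}^{s/(s+2)}. \tag{4}$$
Directly from the definition,
$$\lambda_\ell(g)+\varepsilon_\ell\ \lesssim\ \lambda_\ell(g+\varepsilon_\ell/\ell)\ \le\ \int_{-\ell}^\ell g+2\varepsilon_\ell . \tag{5}$$
In particular, $n^{-s/(2s+4)}\lesssim r_n(f,x)\le h^s$.

### 2.3 Estimators

Let $f_S$ be the density of $S$, and put $g_S(t)=f_S(xe^{-t})$. The formula for $f_S$ in [7] becomes
$$g_S(t)=\frac1{(\nu-1)!}\int_{-\infty}^t(t-z)^{\nu-1}g(z)\,dz. \tag{6}$$
Thus $g=g_S^{(\nu)}$. Since $\ln(x/S)$ has density $xe^{-t}g_S(t)$, integration by parts shows that
$$\widehat g(\phi)=\frac{(-1)^\nu}{n}\sum_{i=1}^nS_i^{-1}\phi^{(\nu)}\big(\ln(x/S_i)\big)$$
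is unbiased for $\int\phi g$ whenever $\phi\in C_c^\infty(\mathbb R)$.

Choose $K\in C_c^\infty(-1,1)$ with $\int K=1$ and $\int t^jK=0$ for $1\le j\le s$. The linear estimator of $f'(x)$ is
$$\widehat D^{\rm lin}=x^{-1}h^{-2}\,\widehat g\big(K'(\cdot/h)\big).$$

Next we estimate $\Lambda_n$. Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. Put $\chi_j(t)=t^j\chi(t)$ and $\mathcal D=\{1,\frac12,\frac14,\dots\}\cap[n^{-1},1]$. For $\ell\in\mathcal D$, form the symmetric matrix
$$\Big(\varepsilon_\ell^{-1}\,\widehat g\big(\chi_{i+j}(\cdot/\ell)\big)\Big)_{0\le i,j\le k},$$
replace its negative eigenvalues by zero, and call the result $\widehat A_\ell$. Set
$$\widehat\Lambda_\ell=\frac{\varepsilon_\ell}{[(\widehat A_\ell+\mathrm{Id})^{-1}]_{00}},\qquad \widehat\Lambda=\min_{\ell\in\mathcal D}\widehat\Lambda_\ell,\qquad \widehat r=\min\{\widehat\Lambda,H\}^{s/(s+2)}.$$
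The nonlinear estimator and the confidence interval are
$$\widehat D=\widehat D^{\rm lin}\,1\{\widehat\Lambda\ge H\},\qquad \widehat I=[\widehat D-\Upsilon\widehat r,\ \widehat D+\Upsilon\widehat r], \tag{7}$$
where $\Upsilon$ is a constant. Both use the smoothness $s$, but only $\Upsilon$ depends on $M$ and $\alpha$.

## 3 Results

The first theorem says that the local difficulty can be estimated to within a constant factor.

**Theorem 3.1** *Let $s>0$ and $p\in[1,\infty)$. For all $f\in\mathcal F(M)$ and $z\ge1$,*
$$E_f\widehat\Lambda^p\lesssim\Lambda_n(f,x)^p,\qquad P_f\{\Lambda_n(f,x)>z\widehat\Lambda\}\lesssim z^{-p}.$$

This leads to the upper bounds.

**Theorem 3.2** *Let $s>0$, $p\in[1,\infty)$ and $\alpha\in(0,\frac12)$. If $\Upsilon$ is a sufficiently large constant, then $\widehat I$ is honest for every $n$. Moreover, for all $f\in\mathcal F(M)$,*
$$E_f|\widehat I|\lesssim r_n(f,x),\qquad E_f|\widehat D-f'(x)|^p\lesssim r_n(f,x)^p .$$

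*Remark 1* The constants are uniform for $x$ in a compact interval $J\subset(0,1)$. Hence the $L^p$-risk of $x\mapsto\widehat D$ satisfies
$$E_f\|\widehat D-f'\|_{L^p(J)}^p\lesssim\int_Jr_n(f,x)^p\,dx .$$
By embedding, Theorem 3.2 also applies to the balls $B^s_{r,q}(M)$ of [6] with $s>1/r$, with $s-1/r$ in place of $s$. The lower bound below is proved only for $r=q=\infty$.

*Remark 2* Unlike [6], we do not assume that $f_S$ is bounded. By (6), $f_S$ is unbounded at the origin whenever $\nu\ge2$.

The next theorem gives the matching lower bounds.

**Theorem 3.3** *Let $s>0$, $p\in[1,\infty)$, $\alpha\in(0,\frac12)$, $M'<M$ and $\kappa>0$. There is $n_0$ such that, for all $n\ge n_0$ and all $f\in\mathcal F(M')$ with $\int_x^1f\ge\kappa$,*
$$\mathcal L_n(f,x)\gtrsim r_n(f,x)$$
*and*
$$\sup_{f_1\in\mathcal F(M)}\ \inf_{\widetilde D}\ \max_{F\in\{f,f_1\}}E_F|\widetilde D-F'(x)|^p\gtrsim r_n(f,x)^p,$$
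*where $\widetilde D$ ranges over all estimators. In particular, $\mathcal L_n(f,x)\sim r_n(f,x)$ uniformly over these $f$.*

*Remark 3* The condition $\int_x^1f\ge\kappa$ keeps $f_S$ bounded below near $x$. It excludes the upper end of the support, where the variance vanishes too. We do not claim optimality there.

**Corollary 3.4** *Fix $f\in\mathcal F(M')$ with $M'<M$ and $\int_x^1f>0$. As $n\to\infty$, the following hold with constants depending on $f$.*

(i) *Suppose that, for some $\gamma\ge0$, $f(y)\lesssim|y-x|^\gamma$ near $x$ and $f(y)\gtrsim|y-x|^\gamma$ in a one-sided neighbourhood of $x$. Then, with $\bar\gamma=\max\{\gamma,s+1\}$,*
$$\mathcal L_n(f,x)\sim n^{-\frac{s}{s+2}\cdot\frac{\bar\gamma+1}{2\bar\gamma+2\nu+1}}.$$

(ii) *If $f$ vanishes in a neighbourhood of $x$, then $\mathcal L_n(f,x)\sim n^{-s/(2s+4)}$.*

*Remark 4* For $\gamma\le s+1$ the rate in (i) is the worst-case rate $n^{-s/(2s+2\nu+3)}$. So $f(x)=0$ alone brings no gain. In a gap, the exponent is the worst-case exponent with $\nu$ replaced by $\frac12$, however many uniform factors there are.

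*Remark 5* For $\nu\le2$ we have $k=0$, and (3) involves only the local masses $\int_{-\ell}^\ell g$. For $\nu\ge3$ the degree $k$ cannot be lowered.

To see this, take a density strictly inside $\mathcal F(M')$ that vanishes near $x$ and has $\int_x^1f>\kappa$. Define $d$ by $n^{-1/2}=d^{2s+4+4k}$. Add $c\,d^{2s+2}\chi((t-d)/d^2)$ to $g$, with $c$ small, and renormalize. The polynomial $(1-t/d)^k$ and a small fixed $\ell$ give $\Lambda_n\lesssim n^{-1/2}d^{-2k}$.

Now allow only degree $k-1$ in (3). Scales $\ell\le2d$ give at least a constant times $\varepsilon_d\ge n^{-1/2}d^{-2k-1/2}$. Scales $\ell>2d$ contain the bump, and give at least a constant times $d^{2s+4}d^{2k-2}=n^{-1/2}d^{-2k-2}$. Also $H\ge\varepsilon_d$, because $h\le d$. So the formula with degree $k-1$ exceeds the true rate by a power of $n$.

## 4 Some lemmas

The first three lemmas are needed for the upper bounds. We use Rosenthal's inequality [11]: for independent centred variables $X_i$ and $p\ge2$,
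$$E\Big|\sum X_i\Big|^p\le C_p\Big[\sum E|X_i|^p+\Big(\sum EX_i^2\Big)^{p/2}\Big].$$

**Lemma 4.1** *Fix a smooth $\phi$ supported in $[-1,1]$ and $p\ge1$. For $f\in\mathcal F(M)$ and $n^{-1}\le\ell\le1$,*
$$E_f\Big|\widehat g\big(\phi(\cdot/\ell)\big)-\int\phi(t/\ell)g(t)\,dt\Big|^p\lesssim\varepsilon_\ell^p .$$

*Proof* We may take $p\ge2$. Since $g\le M$ and $g=0$ on $(-\infty,\ln x]$, (6) gives $g_S\lesssim1$ on $[-1,1]$. So each summand in $\widehat g(\phi(\cdot/\ell))$ has $p$th absolute moment $\lesssim\ell^{1-p\nu}$ and second moment $\lesssim\ell^{1-2\nu}$. Rosenthal's inequality gives the bound $C\varepsilon_\ell^p[(n\ell)^{1-p/2}+1]$. □

In Lemmas 4.2 and 4.4, $g_0=\theta g$ for some $\theta\in(0,1]$. This function satisfies (2) with the same constant as $g$.

**Lemma 4.2** (i) *Let $Q\subseteq[-T,T]$ be a closed interval with $\max_Qg_0\ge|Q|^{s+1}$. Then $g_0\ge\frac12\max_Qg_0$ on a subinterval $Q'$ with $|Q'|\gtrsim|Q|$.*

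(ii) *For $0<w\le T$,*
$$\max_{[-w,w]}g_0+w|g_0'(0)|\lesssim w^{-1}\lambda_w(g_0)+w^{s+1}.$$

*Proof* In (i), (2) gives $\sup_Q|g_0'|\lesssim|Q|^{-1}\max_Qg_0$. Take $Q'$ next to a maximum point.

For (ii), let $Q=[-w,w]$. By (2), it suffices to bound $\max_Qg_0$, and we may assume that it is at least $|Q|^{s+1}$. For $R\in\Pi_k$ we have $\int_{Q'}R^2\gtrsim wR(0)^2$. Hence $\lambda_w(g_0)\gtrsim w\max_Qg_0$. □

**Lemma 4.3** *Let $A,\widehat A$ be positive semidefinite matrices with $\|\widehat A-A\|_{\rm op}\le\xi$, and let $z\ge1$. Suppose that every eigenvalue of $A$ exceeding $z$ is at least $\xi^2$. Then*
$$A+\mathrm{Id}\preceq5z(\widehat A+\mathrm{Id}).$$

*Proof* Given a vector $c$, let $c'$ be its projection on the eigenspaces of $A$ with eigenvalues above $z$. Put $a=c'^\top Ac'=c'^\top Ac$. These eigenvalues are at least $\max\{1,\xi^2\}$, so $\xi|c'|^2\le a$ and $\xi|c'|\le\sqrt a$. In particular, $c'^\top\widehat Ac'\le2a$. The Cauchy–Schwarz inequality for $\widehat A$ gives
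$$a\le c'^\top\widehat Ac+\xi|c'||c|\le\sqrt{2a}\,(c^\top\widehat Ac)^{1/2}+\sqrt a\,|c|.$$
Hence $a\le3c^\top(\widehat A+\mathrm{Id})c$. Finally, $c^\top(A+\mathrm{Id})c\le a+(z+1)|c|^2$. □

The remaining three lemmas serve the lower bound. The first replaces $g_0$ by atoms, each of which sits on a small floor of its own.

**Lemma 4.4** *Let $\ell\le T$ and $0<\lambda_\ell(g_0)\le\ell^{s+2}$. There is a finite measure $\mu=\sum_a\rho_a^{s+2}\delta_a$, with at most countably many atoms, such that:*

(i) *the intervals $(a-\rho_a,a+\rho_a)$ are disjoint subsets of $[-\ell,\ell]\setminus\{0\}$, and $g_0\gtrsim\rho_a^{s+1}$ on each;*

(ii) *$\int R^2d\mu\sim\int_{-\ell}^\ell R^2g_0$ for all $R\in\Pi_k$;*

(iii) *$\mu(J)\lesssim|J|^{s+2}$ for every interval $J$ that contains $0$ or at least two atoms.*

*Proof* Let $Q_0=[-\ell,\ell]$. By Lemma 4.2(ii), $\max_{Q_0}g_0\le C_0|Q_0|^{s+1}$ for a constant $C_0\ge1$. Select the maximal closed dyadic subintervals $Q$ of $Q_0$ with $\max_Qg_0>C_0|Q|^{s+1}$.

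The selected intervals cover $Q_0\cap\{g_0>0\}$. Their interiors are disjoint and avoid $0$. Since the parent of a selected interval fails the inequality, $\max_Qg_0\sim|Q|^{s+1}$.

Divide the subinterval $Q'$ of Lemma 4.2(i) into $k+2$ equal parts. Take the $k+1$ division points as atoms, with $\rho_a=|Q'|/(2k+4)\sim|Q|$. This gives (i). Moreover,
$$\int_QR^2g_0\sim|Q|^{s+2}\max_QR^2\sim\sum_{a\in Q}\rho_a^{s+2}R(a)^2,$$
and summing over $Q$ gives (ii). In (iii), every atom $a\in J$ has $\rho_a\le|J|$ by (i). Disjointness then gives $\sum_{a\in J}2\rho_a\le3|J|$, and the claim follows. □

For distinct points $\mathbf a=(a_0,\dots,a_k)$, the Lagrange weights at $0$ are
$$L_i=\prod_{j\ne i}\frac{a_j}{a_j-a_i}.$$
Let $V(\mathbf a)=\prod_{i<j}(a_j-a_i)$. The next lemma is a form of the inverse-moment inequality for volume sampling [8].

**Lemma 4.5** *Let $\mu$ be a finite, compactly supported measure with at least $k+1$ support points. Draw $\mathbf a$ from the law proportional to $V(\mathbf a)^2\,d\mu^{\otimes(k+1)}$. Then, for every measurable $\psi\ge0$,*
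$$E\sum_{i=0}^kL_i^2\,\psi(a_i)\le\frac1{\lambda(\mu)}\int\psi\,d\mu .$$

*Proof* We have $L_0^2V(\mathbf a)^2=V(0,a_1,\dots,a_k)^2$. Let $\mathsf M'$ be the moment matrix $\mathsf M$ without row and column $0$. Heine's formula [17] gives
$$\int V^2\,d\mu^{\otimes(k+1)}=(k+1)!\det\mathsf M,\qquad\int V(0,a_1,\dots,a_k)^2\,d\mu^{\otimes k}=k!\det\mathsf M'.$$
Now use symmetry in $i$ and $\det\mathsf M'/\det\mathsf M=1/\lambda(\mu)$. □

The last lemma completes $\mathbf a$ to an interpolation rule of degree $\nu-1$ whose weights are positive only at the $a_i$. Let $e_i$ be the distance from $a_i$ to $\{0\}\cup\{a_j:j\ne i\}$, and let $i_*$ be an index maximizing $|a_i|$.

**Lemma 4.6** *Fix $\vartheta\in(0,\frac12]$, and let $a_0,\dots,a_k$ be distinct and nonzero. There is a set $\mathcal Y$ of $\nu$ nonzero points, consisting of the $a_i$ and of points $b_i=a_i+d_i\operatorname{sgn}a_i$, with $b_{i_*}$ omitted when $\nu$ is odd, such that:*

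(i) *$\vartheta e_i/2\le d_i\le2\vartheta|a_i|$;*

(ii) *the distances from $a_i$ and from $b_i$ to the other points of $\mathcal Y\cup\{0\}$ are at least $\vartheta e_i/2$ and $d_i$, respectively;*

(iii) *the weights $W_y=\prod_{y'\in\mathcal Y\setminus\{y\}}y'/(y'-y)$ satisfy $W_{a_i}>0>W_{b_i}$ and $|W_{a_i}|,|W_{b_i}|\lesssim L_i^2$.*

*Proof* Let $a_i^+$ be the next point of $\mathbf a$ after $a_i$ in the direction away from $0$. If there is none, put $1/a_i^+=0$. Define
$$\frac1{b_i}=\frac{1-\vartheta}{a_i}+\frac{\vartheta}{a_i^+}.$$
With $q_i=1-a_i/a_i^+\in(0,1]$, we have $d_i=\vartheta q_i|a_i|/(1-\vartheta q_i)$ and $q_i|a_i|\ge e_i/2$. This proves (i). When $a_i^+$ exists, comparing harmonic and arithmetic means gives $d_i\le\frac12|a_i^+-a_i|$. So (ii) follows.

The factor $y'/(y'-y)$ is negative exactly when $y'$ lies between $0$ and $y$. Moving away from $0$ on either side, the points occur in the order $a,b,a,b,\dots$. This gives the signs.

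For the sizes, put $z_i=1/a_i$ and $\zeta_i=1/b_i$. Then $L_i=\prod_{j\ne i}z_i/(z_i-z_j)$ and, for even $\nu$,
$$|W_{a_i}|=|L_i|\prod_{j=0}^k\frac{|z_i|}{|z_i-\zeta_j|}.$$
The set $\{0,z_0,\dots,z_k\}$ has $k+1$ gaps. Each contains one $\zeta_j$, at a distance of at least $\vartheta$ times the gap length from both ends. So $|z_i-\zeta_j|$ is at least $\vartheta$ times the distance from $z_i$ to the far end of that gap. These far ends run once through $\{0\}\cup\{z_j:j\ne i\}$. Therefore $|W_{a_i}|\le\vartheta^{-k-1}L_i^2$.

For odd $\nu$, the omitted factor is at least $\frac12$, because $|\zeta_{i_*}|\le|z_i|$. So the bound at most doubles.

Finally, $|\zeta_i|\le|z_i|$, and $|\zeta_i-1/y|\ge\frac12|z_i-1/y|$ for $y\in\mathcal Y\setminus\{a_i,b_i\}$. Comparing factors gives $|W_{b_i}|\le2^\nu|W_{a_i}|$. □

## 5 Proofs of results

We abbreviate $\Lambda_n=\Lambda_n(f,x)$ and $r_n=r_n(f,x)$.

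### 5.1 Proofs of upper bounds

*Proof of Theorem 3.1* For $\ell\in\mathcal D$, define
$$A_\ell=\Big(\varepsilon_\ell^{-1}\int\chi_{i+j}(t/\ell)g(t)\,dt\Big)_{0\le i,j\le k},\qquad \Lambda^*_\ell=\varepsilon_\ell\min_{c_0=1}c^\top(A_\ell+\mathrm{Id})c,$$
and put $\Lambda^*=\min_{\ell\in\mathcal D}\Lambda_\ell^*$. Writing $R(t)=\sum_jR_jt^j\in\Pi_k$, we have
$$\Lambda_\ell^*=\min_{R_0=1}\Big\{\int R^2\chi(\cdot/\ell)g+\varepsilon_\ell\sum_jR_j^2\ell^{2j}\Big\}. \tag{8}$$

We first check that $\Lambda^*\sim\Lambda_n$. Using the scale $\ell/2$ in (3) gives $\Lambda_n\lesssim\Lambda^*_\ell$. Conversely, a scale $\ell\ge2/n$ in (3) can be replaced by the dyadic scale in $(\ell/2,\ell]$ at the cost of a constant factor. For $\ell<2/n$, the term in (3) is $\gtrsim\varepsilon_\ell\gtrsim1\gtrsim\Lambda^*$.

Let $\xi_\ell$ be the Frobenius norm of $\widehat A_\ell-A_\ell$. The matrix $A_\ell$ is positive semidefinite, and projection on the positive semidefinite cone is a contraction. By Lemma 4.1, each moment of $\xi_\ell$ is bounded by a constant. Since $\widehat A_\ell+\mathrm{Id}\preceq(1+\xi_\ell)(A_\ell+\mathrm{Id})$, we have $\widehat\Lambda\le(1+\xi_\ell)\Lambda^*_\ell$. Choosing $\ell$ to minimize $\Lambda_\ell^*$ proves the first assertion.

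For the second assertion, we show that only a few scales matter. Let $\gamma_0(\ell)\le\dots\le\gamma_k(\ell)$ be the eigenvalues of $A_\ell$. They are the min–max values, over $R\in\Pi_k$, of
$$\frac{\int R^2\chi(\cdot/\ell)g}{\varepsilon_\ell\sum_jR_j^2\ell^{2j}} .$$
Doubling $\ell$ does not decrease the numerator. It multiplies the $j$th term of the denominator by $2^{2j+1/2-\nu}\le2^{-1/2}$. Hence
$$\gamma_j(2\ell)\ge\sqrt2\,\gamma_j(\ell). \tag{9}$$

Let $\mathcal E_z$ be the event that $\xi_\ell^2\le\gamma_j(\ell)$ for all $(j,\ell)$ with $\gamma_j(\ell)>z$. By Markov's inequality and (9),
$$P_f(\mathcal E_z^c)\lesssim\sum_{j=0}^k\ \sum_{\ell:\,\gamma_j(\ell)>z}\gamma_j(\ell)^{-p}\lesssim z^{-p}. \tag{10}$$
Lemma 4.3 gives
$$\Lambda_\ell^*\le5z\widehat\Lambda_\ell\quad\text{for all }\ell\in\mathcal D,\ \text{on }\mathcal E_z. \tag{11}$$
Together with $\Lambda^*\sim\Lambda_n$, this proves the second assertion. □

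*Proof of Theorem 3.2* The length bound follows from $E_f\widehat\Lambda\lesssim\Lambda_n$ and Jensen's inequality.

By (1), the bias of $\widehat D^{\rm lin}$ is $\lesssim h^s$. Since $h^{-2}\varepsilon_h=h^s$, Lemma 4.1 gives, for every $p\ge1$,
$$E_f|\widehat D^{\rm lin}-f'(x)|^p\lesssim h^{sp}. \tag{12}$$
For $\ell\in\mathcal D$ and $0<w\le\ell$, (8) gives $\lambda_{w/2}(g)\le\Lambda_\ell^*$. So Lemma 4.2(ii) yields
$$|f'(x)|\lesssim w^{-2}\Lambda_\ell^*+w^s. \tag{13}$$

*Coverage.* Suppose that $\widehat\Lambda<H$, and let $\widehat\ell$ attain the minimum in $\widehat\Lambda$. Then $\varepsilon_{\widehat\ell}\le\widehat\Lambda<\varepsilon_h$, so $\widehat\ell>h$. Apply (13) with $w=\widehat\Lambda^{1/(s+2)}<h$. On $\mathcal E_z$, (11) gives
$$|\widehat D-f'(x)|=|f'(x)|\le Cz\,\widehat r .$$
If $\widehat\Lambda\ge H$, then $\widehat D=\widehat D^{\rm lin}$ and $\widehat r=h^s$. Take $z=\Upsilon/C$. By (10) and (12), $P_f\{f'(x)\notin\widehat I\}\lesssim\Upsilon^{-1}$, so $\widehat I$ is honest for large $\Upsilon$.

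*Risk.* We have
$$E_f|\widehat D-f'(x)|^p=E_f\big[|\widehat D^{\rm lin}-f'(x)|^p1\{\widehat\Lambda\ge H\}\big]+|f'(x)|^pP_f\{\widehat\Lambda<H\}.$$
By the Cauchy–Schwarz inequality, (12) and Theorem 3.1, the first term is
$$\lesssim h^{sp}\min\{1,\Lambda_n/H\}^p\le r_n^p .$$

If $\Lambda^*<H$, the scale attaining $\Lambda^*$ exceeds $h$. Then (13) with $w=(\Lambda^*)^{1/(s+2)}$ gives $|f'(x)|\lesssim r_n$, which bounds the second term.

If $\Lambda^*\ge H$, then $r_n\sim h^s$. Put $B=H^{-1}\min\{\Lambda_\ell^*:\ell\in\mathcal D,\ \ell\ge h\}$, so that $B\ge1$. By (13), $|f'(x)|\lesssim Bh^s$. By (11), the event $\{\widehat\Lambda<H\}\cap\mathcal E_z$ can occur only if $B<5z$. So (10) gives $P_f\{\widehat\Lambda<H\}\lesssim B^{-p}$, and the second term is $\lesssim h^{sp}$. □

### 5.2 Proof of lower bound

*Proof of Theorem 3.3* Put
$$m=\tfrac12\min\{\Lambda_n,H\},\qquad w=m^{1/(s+2)},$$
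so that $w\le h$ and $w^s\sim r_n$. We add to $g$ a bump at $0$ with mass of order $m$ and width of order $w$. We then cancel its first $\nu$ moments, removing mass only where $g$ has some.

*Step 1: a region where $g_S$ is bounded below.* We have $\int_{\ln x}^0g\ge\int_x^1f\ge\kappa$ and $g\le M$. Choose $\ell_0$ with $\int_{-\ell_0}^0g=\kappa/2$, and put $\eta_0=\kappa/(8M)$. Then $\ell_0\ge\kappa/(2M)$, and $g$ has mass at least $\kappa/4$ to the left of $-\ell_0-2\eta_0$. In particular, $\ell_0+2\eta_0<\ln(1/x)$. By (6),
$$g_S\gtrsim1\quad\text{on }J_0=[-\ell_0-\eta_0,\ \ell_0+\eta_0]. \tag{14}$$
Since $g$ is Lipschitz, it is $\gtrsim1$ on a subinterval of $[-\ell_0,0]$ of length $\gtrsim1$. Thus $\lambda_{\ell_0}(g)\gtrsim1$. For $n\ge n_0$ we therefore have $w<\ell_0$ and $m<\lambda_{\ell_0}(g)$. Fix $\vartheta=\min\{\frac12,\eta_0/(3T)\}$.

*Step 2: choice of scale.* The function $\ell\mapsto\lambda_\ell(g)$ is nondecreasing. It is also continuous: the moment matrix is invertible unless $g=0$ on $[-\ell,\ell]$, and always $\lambda_\ell(g)\le\int_{-\ell}^\ell g$. There are two cases.

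- If $\lambda_w(g)<m$, choose $\ell\in(w,\ell_0)$ with $\lambda_\ell(g)=m$, and put $g_0=g$.
- If $\lambda_w(g)\ge m$, put $\ell=w$ and $g_0=mg/\lambda_w(g)$.

In both cases $g_0\le g$ and $\lambda_\ell(g_0)=m\le\ell^{s+2}$. Let $R_*$ attain $\lambda_\ell(g_0)$, and write $\|R_*\|=\max_{[-\ell,\ell]}|R_*|$. We claim that
$$m\lesssim\varepsilon_\ell\|R_*\|^2. \tag{15}$$
In the first case, using $R_*$ and the scale $\min\{\ell,1\}$ in (3) gives $2m\le\Lambda_n\le m+C\varepsilon_\ell\|R_*\|^2$. In the second case, $m\le\varepsilon_h\le\varepsilon_w$ and $\|R_*\|\ge1$.

Take $\mu$ from Lemma 4.4 and draw $\mathbf a$ as in Lemma 4.5. Since $\lambda(\mu)\sim m$,
$$m\,E\sum_iL_i^2\psi(a_i)\lesssim\int\psi\,d\mu\qquad(\psi\ge0). \tag{16}$$
The point $a_i$ nearest to $0$ has $|L_i|\ge2^{-k}$. So (16) and Lemma 4.4(iii) give
$$P\{\min_i|a_i|<c_1w\}\lesssim m^{-1}\mu([-c_1w,c_1w])\lesssim c_1^{s+2}.$$
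Fix a constant $c_1\in(0,1)$ such that $G=\{\min_i|a_i|\ge c_1w\}$ has probability at least $\frac12$.

*Step 3: the perturbation for a fixed $\mathbf a\in G$.* Take $\mathcal Y$ from Lemma 4.6, and define the radii
$$\tau_0=c_1w/4,\qquad\tau_{a_i}=\vartheta\rho_{a_i}/8,\qquad\tau_{b_i}=d_i/4 .$$
Since $e_i\ge\rho_{a_i}$, each $\tau_y$ is at most a quarter of the distance from $y$ to the rest of $\mathcal Y\cup\{0\}$.

Fix a probability density $\varphi\in C_c^\infty(-1,1)$ with $\varphi'(0)\ne0$. Let $X_y$, for $y\in\mathcal Y\cup\{0\}$, be independent with densities $\tau_y^{-1}\varphi((\cdot-y)/\tau_y)$. All ratios $(X_y-X_{y'})/(y-y')$ then lie in $[\frac12,\frac32]$. Consider the signed measure
$$\delta_{X_0}-\sum_{y\in\mathcal Y}\widetilde W_y\,\delta_{X_y},\qquad\widetilde W_y=\prod_{y'\in\mathcal Y\setminus\{y\}}\frac{X_{y'}-X_0}{X_{y'}-X_y}. \tag{17}$$
Its mean over the $X_y$ has the density
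$$v_{\mathbf a}=\tau_0^{-1}\varphi(\cdot/\tau_0)-\sum_{y\in\mathcal Y}v_y,\qquad v_y(t)=\tau_y^{-1}\varphi\Big(\frac{t-y}{\tau_y}\Big)E[\widetilde W_y\mid X_y=t].$$
The bump $v_y$ has the sign of $W_y$. Differentiating the product in (17) and using Lemma 4.6(iii), we get, for each fixed $l\ge0$,
$$\|v_y^{(l)}\|_\infty\lesssim L_i^2\,\tau_y^{-1-l},\qquad y\in\{a_i,b_i\}\cap\mathcal Y. \tag{18}$$

The measure (17) equals $\prod_{y\in\mathcal Y}(X_0-X_y)$ times the divided difference of order $\nu$ at its $\nu+1$ points. By the Curry–Schoenberg formula [9], that divided difference acts as $\phi\mapsto\frac1{\nu!}\int\mathsf B\,\phi^{(\nu)}$. The B-spline $\mathsf B$ is a probability density on the convex hull of the points, bounded by $\nu$ divided by the length of the hull. This length is at least $|a_{i_*}|/2$, and $|b_i|\le2|a_i|$.

Hence $v_{\mathbf a}=u_{\mathbf a}^{(\nu)}$ for a function $u_{\mathbf a}$ supported in $[-(1+3\vartheta)\ell,(1+3\vartheta)\ell]\subseteq J_0$. With $\pi(\mathbf a)=\prod_{i\ne i_*}|a_i|$, it satisfies
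$$\|u_{\mathbf a}\|_2\lesssim\pi(\mathbf a)^2|a_{i_*}|^{\nu-2k-1/2}\le\pi(\mathbf a)^2\ell^{\nu-2k-1/2}. \tag{19}$$

*Step 4: averaging over $\mathbf a$.* Put $u=mE[1_Gu_{\mathbf a}]$ and $v=mE[1_Gv_{\mathbf a}]$. Both means exist in $L^1$, by (16), (18) and (19). Thus $v=u^{(\nu)}$, and both functions are supported in $J_0$. We prove that
$$|v'(0)|\gtrsim w^s,\qquad v\ge-Cg,\qquad\|v\|_{B^{s+1}}\lesssim1,\qquad\|u\|_2\lesssim n^{-1/2}. \tag{20}$$

Near $0$ we have $v=mP(G)\tau_0^{-1}\varphi(\cdot/\tau_0)$. This gives the first property.

Only the bumps at the $a_i$ enter $v$ with a negative sign. Fix an atom $a$, and apply (16) with $\psi=1_{\{a\}}$. By (18), the total contribution of the bumps $v_{a_i}$ with $a_i=a$ has $l$th derivative $\lesssim\rho_a^{s+1-l}$. It is supported in $(a-\rho_a,a+\rho_a)$. Taking $l=0$ and using Lemma 4.4(i) gives the second property.

For the third property, write $v=\sum_jv^{[j]}$, where $v^{[j]}$ collects the bumps with radius in $(2^{-j-1},2^{-j}]$. We claim that, for each fixed $l$,
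$$\|(v^{[j]})^{(l)}\|_\infty\lesssim2^{-j(s+1-l)}. \tag{21}$$
The central bump satisfies this bound because $m=w^{s+2}$. The bumps at the atoms satisfy it by the preceding paragraph and the disjointness of their supports.

Now suppose that a bump $v_{b_i}$ of this scale is supported at $t$. By Lemma 4.6(i), the interval $J$ with centre $t$ and radius $(5+8/\vartheta)2^{-j}$ contains $a_i$, and also contains $0$ or another atom. By (16), (18) and Lemma 4.4(iii), all such bumps together contribute at most
$$C2^{j(1+l)}\mu(J)\lesssim2^{-j(s+1-l)}$$
to the $l$th derivative at $t$. This proves (21).

The radii are bounded, so (21) gives $\|v\|_\infty\lesssim1$. For an integer $N>s+1$, it also gives
$$\|\Delta_\eta^Nv\|_\infty\lesssim\sum_j2^{-j(s+1)}\min\{1,(2^j\eta)^N\}\lesssim\eta^{s+1}.$$
This is the third property.

For the last property, interpolate $R_*$ at $\mathbf a$. On $[-\ell,\ell]$, the $i$th Lagrange polynomial is bounded by $|L_i|(2\ell)^k/\pi(\mathbf a)$. Therefore
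$$\pi(\mathbf a)^2\|R_*\|^2\lesssim\ell^{2k}\sum_iL_i^2R_*(a_i)^2 .$$
Since $\int R_*^2d\mu\sim m$, (16) gives $E\pi(\mathbf a)^2\lesssim\ell^{2k}\|R_*\|^{-2}$. By (19) and (15),
$$\|u\|_2\lesssim m\,\ell^{\nu-1/2}\|R_*\|^{-2}\lesssim\varepsilon_\ell\,\ell^{\nu-1/2}=n^{-1/2}.$$
This completes the proof of (20).

*Step 5: the alternative density.* Integration by parts gives
$$\omega:=\int v(t)xe^{-t}\,dt=\int u(t)xe^{-t}\,dt,$$
so $|\omega|\lesssim n^{-1/2}$. For a small constant $c_2>0$, define
$$f_1(y)=\frac{f(y)+c_2v(\ln(x/y))}{1+c_2\omega}\quad(y>0),$$
and $f_1(y)=0$ for $y\le0$. By (20) and Step 1, $f_1$ is a density supported in $[0,1]$. Also $\|f_1'\|_{B^s}\le(M'+Cc_2)/(1-Cc_2)\le M$, so $f_1\in\mathcal F(M)$. Since $w^s\gtrsim n^{-s/(2s+4)}$, for $n\ge n_0$ we have
$$|f_1'(x)-f'(x)|\gtrsim c_2\big(w^s-Cn^{-1/2}\big)\gtrsim c_2r_n. \tag{22}$$

By (6), replacing $f$ by $f_1$ replaces $g_S$ by $(g_S+c_2u)/(1+c_2\omega)$. By (14) and (20), the chi-square divergence between the two laws of one observation is
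$$\frac{c_2^2}{(1+c_2\omega)^2}\int_{\{g_S>0\}}\frac{(u-\omega g_S)^2}{g_S}\,xe^{-t}\,dt\lesssim\frac{c_2^2}n .$$
So we can fix $c_2$ such that the two laws of the whole sample are at total variation distance at most $(1-2\alpha)/2$.

Under $P_f$, an honest interval $I$ then contains both $f'(x)$ and $f_1'(x)$ with probability at least $(1-2\alpha)/2$. By (22), $E_f|I|\gtrsim r_n$.

Similarly, under one of $f$ and $f_1$, any estimator errs by at least $\frac12|f_1'(x)-f'(x)|$ with probability at least $\frac14$. This gives the risk bound. The final assertion follows from Theorem 3.2. □

*Proof of Corollary 3.4* In case (i), $\lambda_\ell(g)\sim\int_{-\ell}^\ell g\sim\ell^{\gamma+1}$ for $0<\ell\le1$. By (5),
$$\Lambda_n\sim\inf_{0<\ell\le1}\big(\ell^{\gamma+1}+n^{-1/2}\ell^{1/2-\nu}\big)\sim n^{-\frac{\gamma+1}{2\gamma+2\nu+1}}.$$
The fraction in the exponent increases with $\gamma$, and at $\gamma=s+1$ the right side equals $H$. In case (ii), a small fixed $\ell$ in (5) gives $\Lambda_n\sim n^{-1/2}\le H$. Both claims now follow from (4) and Theorem 3.3. □
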